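# Asymptotically Exact Error Bounds for Probabilistic Solomonoff Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic predictor guesses the next bit by drawing it from its own forecast. Hutter bounded the difference between the expected numbers of errors of the Solomonoff predictor and of the informed predictor, which draws from the true distribution. We sharpen his bounds and show that the new ones are asymptotically attained, on both sides and for every universal machine. Consider the computable sources of complexity at most $k$ nats, and the horizons up to which the informed predictor makes at most $m$ expected errors. If $m\to\infty$, $k/\ln\ln m\to\infty$ and $k=O(m)$, the largest and the smallest difference are asymptotic to the two roots $s$ of $s-\frac m2\ln(1+\frac{2s}m)=k$. For $k=o(m)$ the roots are asymptotic to $\pm\sqrt{mk}$. For large $k/m$, the Solomonoff predictor can make barely more than half as many errors as the informed one. The extremal sources depend on the machine and the horizon, and are built from a feedback code. Universality alone does not cause this behaviour: for a certain limit-computable universal measure, the difference is $o(\sqrt{mk})$ whenever $\ln\ln m\ll k\ll m$.

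## 1 Introduction

An inductive method must forecast data whose law it has not been told. Solomonoff [Sol64] proposed a single distribution $\xi$ for all such tasks, obtained by running a universal machine on random input. He later showed that for a computable source $\mu$, the relative entropy $H_n$ between $\mu$ and $\xi$ on the first $n$ bits is at most $\ln2\cdot K(\mu)+O(1)$, where $K$ is Kolmogorov complexity [Sol78].

Hutter [Hut01] turned this into bounds on numbers of errors. Let $E_{n\xi}$ and $E_{n\mu}$ be the expected numbers of wrong guesses when the guesses are drawn from $\xi$ and from $\mu$. His Theorem 1 includes
$$|E_{n\xi}-E_{n\mu}|<H_n+\sqrt{2E_{n\mu}H_n},\qquad E_{n\xi}>\tfrac12E_{n\mu}.$$
The proof takes the worst case separately in every round. To come close to these bounds, $\xi$ would have to stay too cautious, or too confident, round after round. One might expect a universal learner to notice such a bias and remove it. We show that it need not, whatever the universal machine, and we compute how large the effect can be.

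The closest earlier lower bound is in [Hut03, §5.1]. It concerns deterministic guesses and a specially chosen class of sources with its own weights, so it does not settle the question for Solomonoff's prior. Negative results for that prior are known on individual sequences. Hutter and Muchnik [HM07] gave a universal semimeasure that fails to converge on a Martin-Löf random sequence, and Lattimore and Hutter [LH15] did so for all universal mixtures. Bauwens and Kuznetsov [BK26] recently obtained slowly diverging errors on selected bits. Here we need a bias in expectation under a computable source, and we need the complexity of that source with the right leading constant.

Section 2 fixes the notation. Section 3 gives the sharpened bounds and states that they are attained when the allowed complexity grows faster than the double logarithm of the allowed informed errors, and at most linearly in them.

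Section 4 constructs the sources. On them, Solomonoff's forecast is asymptotically a running average of the true probabilities. The construction joins two known ideas. One is the left-to-right enumeration of [HM07]. The other is posterior matching, the feedback code of Horstein [Hor63] as generalized by Shayevitz and Feder [SF11].

Section 5 uses defensive forecasting [VTS05] to build a universal measure for which the lower bounds fail. Appendices A and B prove the estimates needed in Section 4. Background on Kolmogorov complexity can be found in [LV08].

## 2 Preliminaries

Strings are binary, $\epsilon$ is the empty string, and $x_{<t}=x_1\ldots x_{t-1}$. For a measure $\rho$, the probability that a sequence begins with $x$ is $\rho(x)$, and $\rho(w|x)=\rho(xw)/\rho(x)$. A function is *enumerable* if it is computable from below, and *approximable* if it is computable in the limit. Integrals without limits are over $[0,1]$.

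$K$ denotes prefix complexity. We use the coding theorem [LV08]: if $W(a|c)\ge0$ is enumerable and $\sum_aW(a|c)\le1$ for all $c$, then $K(a|c)\le-\log_2W(a|c)+O(1)$.

Fix any enumerable $M$ with $M(\epsilon)\le1$, $M(x)\ge M(x0)+M(x1)$ and
$$M(x)\ge2^{-K(\mu)-O(1)}\mu(x)\quad\text{for all computable measures }\mu.\tag1$$
The output distribution of any universal monotone machine qualifies. All constants may depend on $M$. As in [Hut01], $\xi$ is the normalization of $M$:
$$\xi(b|x):=\frac{M(xb)}{M(x0)+M(x1)},\qquad\text{so that}\quad\xi(w|x)\ge\frac{M(xw)}{M(x)}.\tag2$$

Let the data be drawn from $\mu$, and put $y_t=\mu(1|x_{<t})$ and $z_t=\xi(1|x_{<t})$. A predictor that draws its guesses from $\rho$ makes
$$E_{n\rho}:=\sum_{t\le n}\mathbf E\big[y_t\,\rho(0|x_{<t})+(1-y_t)\,\rho(1|x_{<t})\big]$$
expected errors. In particular,
$$E_{n\mu}=\sum_{t\le n}\mathbf E\,2y_t(1-y_t),\qquad E_{n\xi}-E_{n\mu}=\sum_{t\le n}\mathbf E\,(z_t-y_t)(1-2y_t).\tag3$$
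With $d(y\|z)=y\ln\frac yz+(1-y)\ln\frac{1-y}{1-z}$, let
$$H_n:=\sum_{t\le n}\mathbf E\,d(y_t\|z_t),\qquad\Delta_n^{(\alpha)}:=\sum_{t\le n}\mathbf E|y_t-z_t|^\alpha.$$
Pinsker's inequality $d(y\|z)\ge2(y-z)^2$, the chain rule and (1) give Solomonoff's bound for computable $\mu$:
$$2\Delta_n^{(2)}\le H_n\le\ln2\cdot K(\mu)+O(1)\qquad(n\le\infty).\tag4$$

## 3 The Range of the Error Excess

The relation between errors and entropy is governed by the function
$$D(v,s):=s-v\ln\Big(1+\frac sv\Big)=\int_0^s\frac{\tau\,d\tau}{v+\tau}\qquad(v>0,\ s>-v),$$
with $D(0,s):=s$ for $s\ge0$. For $m,k>0$, let $s_-<0<s_+$ be the two roots of $D(m/2,s)=k$.

We compare these roots with what $\xi$ actually does. Let $S_+(m,k)$ be the supremum, and $S_-(m,k)$ the infimum, of $E_{n\xi}-E_{n\mu}$ over all computable $\mu$ and all $n$ such that
$$E_{n\mu}\le m\qquad\text{and}\qquad\ln2\cdot K(\mu)\le k.$$

**Theorem 1.** *For every $M$ as in Section 2, the following hold.*

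*i) For all $\mu$ and $n$,*
$$D\big(\tfrac12E_{n\mu},\,E_{n\xi}-E_{n\mu}\big)\le H_n\qquad\text{and}\qquad D\big(\tfrac12E_{n\mu},\,\Delta_n^{(1)}\big)\le H_n.$$

*ii) For all $\mu$ and $n$,*
$$|E_{n\xi}-E_{n\mu}|\le\Delta_n^{(1)}\le H_n+\sqrt{E_{n\mu}H_n}.$$

*iii) If $m\to\infty$, $k/\ln\ln m\to\infty$ and $k=O(m)$, then*
$$S_+(m,k)/s_+\to1\qquad\text{and}\qquad S_-(m,k)/s_-\to1.$$

**Corollary 1.** *For every such $M$:*

*iv) If $m\to\infty$, $k/\ln\ln m\to\infty$ and $k/m\to0$, then $S_\pm(m,k)\sim\pm\sqrt{mk}$.*

*v) The infimum of $E_{n\xi}/E_{n\mu}$ over computable $\mu$ and $n$ with $E_{n\mu}>0$ is $\frac12$.*

Relations (i) and (ii) are elementary. They remove a factor $\sqrt2$ from the square-root term of [Hut01]. The main result is (iii). It says that in the stated range nothing more can be gained at leading order, even by choosing the machine.

Statement (iv) follows from $D(m/2,s)\sim s^2/m$ for $s=o(m)$. Thus the square-root term occurs with either sign, and its constant is exactly 1. For (v), take $k=cm$ in (iii) and note that $s_-/m\to-\frac12$ as $c\to\infty$. Hutter's inequality $E_{n\xi}>\frac12E_{n\mu}$ gives the other direction. There is no paradox in beating the informed predictor. Drawing guesses from $\mu$ is suboptimal, and an overconfident forecast moves them towards the more probable bit.

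Some growth condition on $k$ is necessary. To see this, fix $\mu$ with $\ln2\cdot K(\mu)\le k$. Let $H^{(j)}$ be the part of $H_\infty$ from the rounds $t$ with $4^{j-1}<E_{t\mu}\le4^j$, where $j=0$ takes all rounds with $E_{t\mu}\le1$. The proof of (ii) applies to each such group of rounds, so $E_{n\mu}\le4^J$ implies
$$\Delta_n^{(1)}\le H_\infty+2^JA_J,\qquad A_J:=\sum_{j\le J}2^{j-J}\sqrt{H^{(j)}}.$$
By Cauchy–Schwarz, $\sum_JA_J^2\le4H_\infty$. Hence $A_J>\frac12\sqrt k$ for only $O(1)$ values of $J$. There are at most $e^k$ such measures, so some $J$ of order $e^k$ is exceptional for none of them. For $m=4^J$ we get $|S_\pm|\le\frac12\sqrt{mk}+k+O(1)$. So the conclusion of (iv) fails along a sequence with $k\sim\ln\ln m$.

*Proof of Theorem 1.* Consider one round, and put $v=y(1-y)$ and $\theta=1-2y$. Differentiating in $z$ shows that
$$d(y\|z)=\int_0^{z-y}\frac{\tau\,d\tau}{v+\theta\tau-\tau^2}.$$
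Drop $\tau^2$ from the denominator and multiply by $\theta^2\le1$. This gives $d(y\|z)\ge D(v,\theta(z-y))$. Bounding the denominator by $v+|\tau|$ instead gives $d(y\|z)\ge D(v,|z-y|)$. The function $D$ is jointly convex and homogeneous of degree one. Taking expectations, summing and using (3) proves (i).

For (ii), let $v=\frac12E_{n\mu}$. The case $v=0$ is immediate. Otherwise put $a=\sqrt{2H_n/v}$, so that the right side of (ii) is $s=v(a+a^2/2)$. Since $\ln(1+a+a^2/2)\le a$, we have $D(v,s)\ge H_n$. As $D(v,\cdot)$ increases on $[0,\infty)$, (i) gives $\Delta_n^{(1)}\le s$. The first inequality of (ii) follows from (3).

We turn to (iii). $D$ decreases in $v$, so (i) and (4) give $D(m/2,E_{n\xi}-E_{n\mu})\le k+O(1)$ for all admissible $\mu$ and $n$. Convexity in $s$ then yields $S_\pm/s_\pm\le1+O(1/k)$.

For the converse we apply Theorem 2 below to the two Lipschitz functions in (3). Write $\bar\psi(u)=\frac1u\int_0^u\psi$. By passing to subsequences we may assume that $2k/m\to c\in[0,\infty)$. Fix a small rational $\gamma>0$. In both cases below, $p$ will be a small rational constant and
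$$n:=\lfloor(1-\gamma)m/(2p)\rfloor.$$
Since $\int2\phi(1-\phi)\le2p$ whenever $\int\phi=p$, the source of Theorem 2 has $E_{n\mu}\le m$ if its $\varepsilon$ is small enough.

*Case $c>0$.* Here $s_\pm\sim\frac m2(r-1)$, where $r$ is the corresponding root of $r-1-\ln r=c$. The monotone function $\psi(u)=u^{1/r-1}/r$ satisfies
$$\textstyle\int\psi=1,\qquad\bar\psi=r\psi,\qquad\int\psi\ln\psi=c.$$
Replace it by a positive, monotone, non-constant polynomial with rational coefficients and integral 1. By truncation, Bernstein approximation and rescaling, this can be done with arbitrarily small changes in $\int\psi\ln\psi$ and in $\int\bar\psi=\int\psi(u)\ln\frac1u\,du$.

Take $\phi=p\psi$ and $\delta=1$ in Theorem 2. As $p\to0$,
$$\textstyle I/p\to\int\psi\ln\psi,\qquad\frac1p\int(\bar\phi-\phi)(1-2\phi)\to\int\bar\psi-1.$$
Choose the polynomial, then $p$, then $\varepsilon$. For large $m$ we obtain $\ln2\cdot K(\mu)\le k$ and $(E_{n\xi}-E_{n\mu})/s_\pm\ge1-2\gamma$.

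*Case $c=0$.* Here $s_\pm\sim\pm\sqrt{mk}$. The function $g(u)=\mp(1+\ln u)$ satisfies
$$\textstyle\int g=0,\qquad\|g\|_2=1,\qquad\bar g-g=\pm1.$$
Replace it by a monotone rational polynomial of integral 0 for which $\int\bar g/\|g\|_2$ is close to $\pm1$. Choose $p$ small and scale $g$ so that $0<p+g<1$. For $\phi=p+\delta g$ and $\delta\to0$,
$$I\sim\frac{\delta^2\|g\|_2^2}{2p(1-p)},\qquad\int(\bar\phi-\phi)(1-2\phi)\sim\delta(1-2p)\int\bar g.$$
Let $\delta\le1$ be the largest power of $1-\gamma$ with $nI\le(1-\gamma)k$. Then $\delta\to0$, $n\delta^2$ has order $k$, and $K(\delta)=O(\ln\ln m)$. So Theorem 2 applies for large $m$, and for small $\varepsilon$ it gives $\ln2\cdot K(\mu)\le k$. By the maximality of $\delta$,
$$n\delta\|g\|_2\ge(1-o(1))(1-\gamma)^2\sqrt{(1-p)mk}.$$
With the polynomial, $p$ and $\varepsilon$ chosen suitably, this gives $(E_{n\xi}-E_{n\mu})/s_\pm\ge1-3\gamma$ for large $m$.

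Letting $\gamma\to0$ proves (iii). $\square$

## 4 Running-Average Sources

For a function $\phi$ on $[0,1]$, its running average is $\bar\phi(u)=\frac1u\int_0^u\phi$. We construct sources in which each round has a state $u$, uniformly distributed over $[0,1]$ in the long run. The true probability of a one is close to $\phi(u)$, while Solomonoff's forecast is close to $\bar\phi(u)$.

**Theorem 2.** *Fix $M$, a rational $p$, and a non-constant polynomial $g$ with rational coefficients. Assume that $\int g=0$, and that on $[0,1]$ the polynomial $g$ is monotone and $0<p+g<1$. For rational $\delta\in(0,1]$ put*
$$\phi:=p+\delta g,\qquad I:=\int d(\phi(u)\|p)\,du.$$
*For every $\varepsilon>0$ there is a $C$ such that, for all $\delta$ and $n$ with $n\delta^2\ge C\,K(\delta)$, some computable $\mu$ satisfies*

*i)* $\quad\ln2\cdot K(\mu)\le n(I+\varepsilon\delta^2)$,

*ii)* $\quad\displaystyle\Big|\frac1n\sum_{t\le n}\mathbf Ef(y_t,z_t)-\int f(\phi(u),\bar\phi(u))\,du\Big|\le\varepsilon\delta$

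*for every $f$ on $[0,1]^2$ with $|f(y,z)-f(y',z')|\le|y-y'|+|z-z'|$.*

**Corollary 2.** *Let $\phi:[0,1]\to[0,1]$ be any monotone function with $p=\int\phi\in(0,1)$, and define $I$ as above. For every $M$ there are computable sources $\mu^{(n)}$, one for each horizon $n$, such that as $n\to\infty$:*

*iii) the law of $(y_t,z_t)$, with $t$ uniform in $\{1,\dots,n\}$, converges weakly to the law of $(\phi(u),\bar\phi(u))$, with $u$ uniform in $[0,1]$;*

*iv) $H_n/n\to I$ and $\ln2\cdot K(\mu^{(n)})/n\to I$.*

To obtain the corollary, approximate $\phi$ almost everywhere by polynomials as in the theorem, take $\delta=1$ and diagonalize. This gives (iii) and $\limsup\ln2\cdot K(\mu^{(n)})/n\le I$.

For the rest of (iv), let $h$ be the binary entropy in nats. The derivative of $u\,h(\bar\phi(u))$ is $d(\phi\|\bar\phi)+h(\phi)$ almost everywhere, and integrating gives
$$\int d(\phi\|\bar\phi)=h(p)-\int h(\phi)=I.\tag5$$
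Lower semicontinuity of $d$ now gives $\liminf H_n/n\ge I$, and (4) completes the argument.

Identity (5) explains why the constants in Theorem 1 come out exactly. To leading order, the whole complexity of the source is spent on the bias of the forecast.

*Example.* Take $\phi(u)=u/2$, so that $\bar\phi=\phi/2$. In the limit, the true probability of a one is uniform on $[0,\frac12]$, and Solomonoff's forecast is half of it in almost every round. The complexity of the source is about $0.09$ bits per round. By (3),
$$E_{n\mu}/n\to\tfrac13,\qquad E_{n\xi}/n\to\tfrac7{24}.$$
Suppose that a guess costs 11 dollars and a correct guess pays 16. A player who draws guesses from the true distribution loses a third of a dollar per round. A player who draws them from $\xi$ wins a third of a dollar per round.

*Proof of Theorem 2.* The source transmits a sequence of digits from $\{1,\dots,N\}$ over a noisy channel, one digit per block. We choose the digits so that, whenever digit $i$ is about to be sent, $\xi$ expects a digit uniformly distributed below $i$.

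Let $L$ be an integer within 1 of $\ln N/I$, computed from $N$ and $\delta$, and let $B=\lceil n/L\rceil$. Here and in the appendices, constants in $O(\cdot)$ depend only on $M$, $p$ and $g$. A term $o(1)$ can be made arbitrarily small, uniformly in $\delta$, $n$ and $f$, by taking first $N$ and then $C$ large.

The values of $\phi$ stay in a fixed compact subinterval of $(0,1)$. Hence $I$ has order $\delta^2$, and $L\delta^2$ has order $\ln N$. For fixed $N$, we have $B/K(\delta)\to\infty$ as $C\to\infty$.

*One block.* We use the posterior matching scheme [SF11]. Put $\Phi(u)=\int_0^u\phi$ and define two increasing bijections of $[0,1]$:
$$F_1(u)=\frac{\Phi(u)}p,\qquad F_0(u)=\frac{u-\Phi(u)}{1-p}.$$
For $w=w_1\ldots w_t$ let $F_w=F_{w_t}\circ\dots\circ F_{w_1}$. Start from a point $u_0=\sigma$. In state $u_t$, emit $w_{t+1}=1$ with probability $\phi(u_t)$, and move to $u_{t+1}=F_{w_{t+1}}(u_t)$.

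Let $\beta$ be the Bernoulli($p$) measure. By the chain rule for derivatives, the probability of emitting $w$ is
$$P_\sigma(w)=\beta(w)F_w'(\sigma).$$
Hence, if $\sigma$ is uniform on $[0,1]$, then $w_{1:t}$ has law $\beta$, and $u_t$ is uniform and independent of $w_{1:t}$.

Let $\nu_i$ be the law of the output when $\sigma$ is uniform on the cell $[\frac{i-1}N,\frac iN]$. For $i\ge2$ let $\bar\nu_i=\frac1{i-1}\sum_{i'<i}\nu_{i'}$. Put
$$q=q_i(w):=F_w\big(\tfrac{i-1}N\big),\qquad\ell=\ell_i(w):=F_w\big(\tfrac iN\big)-q.$$
Then
$$\nu_i(w)=N\beta(w)\,\ell,\qquad(i-1)\,\bar\nu_i(w)=N\beta(w)\,q.\tag6$$
Since $\beta(w1)F_{w1}=\beta(w)\,\Phi\circ F_w$, the probability $\nu_i(1|w)$ is the mean of $\phi$ over $[q,q+\ell]$, and $\bar\nu_i(1|w)=\bar\phi(q)$. The current state $u=F_w(\sigma)$ lies in $[q,q+\ell]$, and $g$ and $\bar g$ are polynomials. Therefore
$$|\nu_i(1|w)-\phi(u)|+|\bar\phi(q)-\bar\phi(u)|=O(\delta\ell).\tag7$$
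For $\sigma$ uniform on $[0,1]$ and $i$ the index of its cell, write $\ell_t=\ell_i(w_{1:t})$. Appendix A shows that
$$\sum_{t<L}\mathbf E\,\ell_t=o(L),\qquad\mathbf E\ln\frac1{\ell_L}=o(\ln N).\tag8$$

*The source.* For $w\in\{0,1\}^L$, the positive rationals $\ell_i(w)$ sum to 1 over $i$. Let $c_w$ be the Shannon prefix code for them, so that $c_w(i)$ has length $\lceil\log_21/\ell_i(w)\rceil$.

Each digit in $\{0,\dots,N\}$ produces a random *piece*. Digit 0 produces the single bit 0. A digit $i\ge1$ produces $1\,w\,c_w(i)$, where $w\in\{0,1\}^L$ has law $\nu_i$. For a word $a$ of digits, let $\pi_a$ be the law of the concatenation of independent pieces. Its support is finite and prefix-free. Let $\mu_a$ be the computable measure that draws from $\pi_a$ and then continues with $\beta$.

Appendix B finds a word $a$ of length $B$ with two properties. First,
$$\text{each digit }i\ge1\text{ occurs }(1+o(1))B/N\text{ times in }a.\tag9$$
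Second, for every $j$ with $i:=a_j\ge2$,
$$\mathbf E_{x\sim\pi_{a_{<j}}}\sum_{w\in\{0,1\}^L}\bar\nu_i(w)\ln\frac{\bar\nu_i(w)}{\xi(w|x1)}\le\frac2{i-1}.\tag{10}$$
We take $\mu=\mu_a$. Then
$$\ln2\cdot K(\mu)\le B\ln(N+1)+O(K(\delta)+\ln B+\ln N)=nI+o(n\delta^2),$$
which is (i).

*Negligible rounds.* For (ii) we may assume $f(p,p)=0$. By (i) and (4), $\Delta^{(2)}_\infty=O(n\delta^2)$. Let $\mathcal R$ be any random set of rounds of expected size $o(n)$ on which $|y_t-p|=O(\delta)$. Since $|f(y,z)|\le2|y-p|+|y-z|$, Cauchy–Schwarz gives
$$\mathbf E\sum_{t\in\mathcal R}|f(y_t,z_t)|=o(n\delta).\tag{11}$$

Call a round a *block round* if it emits a bit of one of the words $w$. By (9) there are $(1+o(1))n$ block rounds. The other bits of the pieces are first bits and code bits. By (8) and (9), their expected number is $B\cdot o(\ln N)=o(n\delta^2)$. They contribute $o(n\delta)$, because $|f|\le2$.

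It also follows that the last piece ends at expected distance $o(n)$ from round $n$. By (11), we may therefore replace the sum over $t\le n$ in (ii) by the sum over all block rounds, at a cost of $o(n\delta)$.

*Block rounds.* Generate each word $w$ from its own point $\sigma$, so that each block round has a state $u$. Consider a round in a piece with digit $i$. Let $x$ be the concatenation of the earlier pieces and $w$ the part of the word emitted so far. Then $y=\nu_i(1|w)$ and $z=\xi(1|x1w)$.

Call the round *good* if $\ell\le q$. This forces $i\ge2$. A round that is not good has $u<2\ell$. For uniform $\sigma$ and any $\eta>0$, the probability of this at step $t$ is at most $2\eta+\mathbf E\ell_t/\eta$. By (8) and (9), the expected number of block rounds that are not good is $o(n)$. By (11), they contribute $o(n\delta)$ to the sum of $f(y,z)$. They also contribute $o(n\delta)$ to the sum of $f(\phi(u),\bar\phi(u))$, since each term is $O(\delta)$.

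Apply the chain rule and Pinsker's inequality to (10). This gives
$$\mathbf E_x\sum_{|w|<L}(i-1)\,\bar\nu_i(w)\,\big(\bar\phi(q_i(w))-\xi(1|x1w)\big)^2\le1.$$
On good rounds, (6) shows that $\nu_i(w)\le(i-1)\bar\nu_i(w)$. So the $\mu$-expected sum of $(z-\bar\phi(q))^2$ over the good rounds of one piece is at most 1. Over all pieces,
$$\mathbf E\sum_{\rm good}|z-\bar\phi(q)|\le B\sqrt L=O\big(n\delta/\sqrt{\ln N}\big)=o(n\delta).$$
Together with (7), (8) and (9), this yields
$$\mathbf E\sum_{\rm block}f(y,z)=\mathbf E\sum_{\rm block}f(\phi(u),\bar\phi(u))+o(n\delta).$$
For a uniformly chosen digit $i\ge1$, every state in the block is uniform on $[0,1]$. The terms on the right are $O(\delta)$, so by (9) the right side equals $n\int f(\phi,\bar\phi)+o(n\delta)$. This proves (ii). $\square$

## 5 Approximable Universal Prediction

The upper bounds use only that $\xi$ dominates the computable measures. Appendix B also uses that $\xi$ comes from an enumerable semimeasure. This might seem unimportant, since the normalized $\xi$ is only approximable anyway, as a footnote in [Hut01] observes. The next theorem shows that the assumption is needed.

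**Theorem 3.** *There are an approximable measure $\zeta\ge\xi/4$ and a constant $C$ such that, for all computable $\mu$, all $n$ and all $m\ge\max\{E_{n\mu},16\}$,*
$$-C\sqrt{m\ln\ln m}\;\le\;E_{n\zeta}-E_{n\mu}\;\le\;K(\mu)+C\sqrt{m\ln\ln m}.$$

The measure $\zeta$ satisfies (1) and (4), just as $\xi$ does. Yet the complexity no longer appears under the square root. In the range of Corollary 1(iv), the error difference of $\zeta$ is $o(\sqrt{mk})$, while that of every Solomonoff predictor reaches $\pm(1-o(1))\sqrt{mk}$. The proof is an application of defensive forecasting [VTS05].

*Proof of Theorem 3.* In this proof $z_t=\zeta(1|x_{<t})$. For $\eta=\pm2^{-j}$ with $j\ge1$, put $\omega_\eta=1/(4j(j+1))$ and
$$R_\eta(x)=\prod_{t\le|x|}\big(1+\eta(2z_t-1)(x_t-z_t)\big),\qquad R(x)=\frac{\xi(x)}{2\zeta(x)}+\sum_\eta\omega_\eta R_\eta(x).$$
Then $R(\epsilon)=1$. We define $\zeta$ recursively. If we choose $z=\zeta(1|x)$, then for $b\in\{0,1\}$
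$$R(xb)-R(x)=(b-z)\Big[\frac{\xi(x)}{2\zeta(x)}\cdot\frac{\xi(1|x)-z}{z(1-z)}+(2z-1)\sum_\eta\eta\,\omega_\eta R_\eta(x)\Big].$$
The bracket is continuous in $z$ and runs from $+\infty$ to $-\infty$ on $(0,1)$. With an oracle for the halting problem, we can find a rational $z$ at which its absolute value is below $2^{-|x|-1}$. This defines an approximable $\zeta$ with $R\le2$ everywhere. In particular, $\zeta\ge\xi/4$ and $R_\eta\le8j(j+1)$.

Put $\Delta=\sum_{t\le n}\mathbf E(y_t-z_t)^2$ and $Q=\sum_{t\le n}\mathbf E(2z_t-1)(x_t-z_t)$. As in (3),
$$E_{n\zeta}-E_{n\mu}=2\Delta+Q,\qquad\sum_{t\le n}\mathbf E(x_t-z_t)^2=\tfrac12E_{n\mu}+\Delta.$$
Use $\ln(1+v)\ge v-v^2$ for $|v|\le\frac12$ in the bound on $R_\eta$, for both signs of $\eta$. Taking expectations gives
$$|Q|\le2^{-j}\big(\tfrac m2+\Delta\big)+2^j\ln(8j(j+1)).$$
Choosing $2^j$ of order $\sqrt{m/\ln\ln m}$ gives $|Q|\le\frac12\Delta+O(\sqrt{m\ln\ln m})$. Finally, (4) for $\zeta$ gives $\frac52\Delta\le\frac54\ln2\cdot K(\mu)+O(1)\le K(\mu)+O(1)$. Both bounds follow. $\square$

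## 6 Conclusions

For every universal machine, we have determined to leading order how many more, and how many fewer, errors probabilistic Solomonoff prediction can make than informed probabilistic prediction. The result covers complexity budgets $k$ and error budgets $m$ with $\ln\ln m\ll k=O(m)$, and it can fail at $k\sim\ln\ln m$. The extremes come from a persistent bias, which every enumerable universal prior shows on suitable sources. An approximable universal measure can avoid the resulting $\sqrt{mk}$ term.

These are worst-case statements, in which the source varies with the horizon. They do not give the rate for one fixed source, nor the best constant for the deterministic predictor of [Hut01, Theorem 2].

## A Proof of the Estimates (8)

The estimates express that posterior matching transmits at rate $I$, as in [SF11]. We prove them directly because we need uniformity in $\delta$.

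Let $\sigma$ be uniform, so that $(u_t)$ is a stationary Markov chain. Put $\kappa(u)=d(\phi(u)\|p)$ and
$$\Lambda_t=\ln\frac{P_\sigma(w_{1:t})}{\beta(w_{1:t})}.$$
Then $\Lambda_t-\sum_{j<t}\kappa(u_j)$ is a martingale with increments $O(\delta)$. So $\mathbf E\Lambda_t=tI$, and for $t\le L$ the martingale has variance $O(\ln N)$.

To control $\sum_j\kappa(u_j)$, fix $r\in[0,1]$ and let $V_t=F_{w_{1:t}}(r)$. This is a martingale in $[0,1]$ with respect to the output bits, and $V_0=r$. Its next increment has conditional variance
$$\frac{(\Phi(V_t)-pV_t)^2}{p(1-p)}\ge c\,\delta^2V_t^2(1-V_t)^2$$
for a constant $c>0$. Indeed, $|\Phi(v)-pv|=\delta|\int_0^vg|$, and $|\int_0^vg|$ is concave, vanishes at 0 and 1, and is not identically zero. The variances of the increments sum to at most 1, so Cauchy–Schwarz gives
$$\sum_{t<L}\mathbf E\,V_t(1-V_t)=O(\sqrt L/\delta),\tag{12}$$
uniformly in $r$.

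The event $u_0\le r$ is the event $u_t\le V_t$, and $u_t$ is uniform and independent of $V_t$. Hence
$$\mathbf P(u_0\le r,\,u_t\le r')-rr'=\mathbf E\big[\min(V_t,r')-V_tr'\big]\in\big[0,\ \mathbf E\,V_t(1-V_t)\big].$$
By Hoeffding's covariance identity, $\mathrm{Cov}(\kappa(u_0),\kappa(u_t))$ is the integral of the left side against $\kappa'(r)\kappa'(r')\,dr\,dr'$. Since $\kappa'=O(\delta^2)$, stationarity and (12) give, for $t\le L$,
$$\mathrm{Var}\sum_{j<t}\kappa(u_j)=O\big(L\delta^4\sqrt L/\delta\big)=O(\ln^{3/2}N).$$
Thus $\Lambda_t$ has standard deviation $O(\ln^{3/4}N)$.

By (6),
$$\ell_t=\frac1N\cdot\frac{\nu_i(w_{1:t})}{P_\sigma(w_{1:t})}\cdot e^{\Lambda_t}.$$
Fix $\gamma\in(0,1)$ and let $t\le(1-\gamma)L$. The middle factor has mean 1, so it is at most $N^{\gamma/4}$ with probability $1-o(1)$. By Chebyshev's inequality, the last factor is at most $N^{1-\gamma/2}$ with probability $1-o(1)$. Since $\ell_t\le1$, we get $\mathbf E\ell_t=o(1)$ uniformly in these $t$. As $\gamma$ was arbitrary, the first estimate in (8) follows.

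For the second, (6) and the chain rule give
$$\mathbf E\ln\frac1{\ell_L}=\ln N-\sum_{t<L}\mathbf E\,d\big(\nu_i(1|w_{1:t})\,\|\,p\big).$$
On the range of $\phi$, the function $d(\cdot\|p)$ has slope $O(\delta)$. By (7), the sum therefore equals
$$LI+O\Big(\delta^2\sum_{t<L}\mathbf E\ell_t\Big)=\ln N+o(\ln N).\qquad\square$$

## B Proof of (9) and (10)

We move through the digit words from left to right while enumerating $M$, as [HM07] does for binary strings. In addition, we abandon a subtree when $M$ has put too much mass into it. Making an enumerable semimeasure waste mass in a recursive game is a familiar technique; see [BK26] for a recent use.

For a digit word $a$, define the geometric means
$$G(a)=\exp\mathbf E_{x\sim\pi_a}\ln\frac{M(x)}{\pi_a(x)},\qquad G^*(a)=\exp\mathbf E_{x\sim\pi_a}\ln\frac{M(x1)}{\pi_a(x)}.$$
Both are enumerable, uniformly in $N$, $\delta$ and $a$. They satisfy
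$$G(a)\ge G(a0)+G^*(a),\qquad G^*(a)\ge\sum_{i=1}^NG(ai).\tag{13}$$
The first inequality holds because geometric means are superadditive. For the second, fix $x$ and $i$. The geometric mean of $M(x1wc_w(i))/\nu_i(w)$ over $w\sim\nu_i$ is at most its arithmetic mean, which is $\sum_wM(x1wc_w(i))$. The strings $wc_w(i)$ form a prefix-free set, so these sums add up over $i$ to at most $M(x1)$. Superadditivity of the geometric mean over $x$ finishes the proof of (13).

*The search.* For $|a|\le B$ and a rational target $T>0$, define the procedure $\mathrm{Raise}(a,T)$. It runs alongside the enumeration of $M$.

1. If $|a|=B$, wait until $G(a)>T$ is observed, and return.
2. If $|a|<B$, call $\mathrm{Raise}(ai,T/N)$ for $i=1,\dots,N$ in turn. If all these calls return, return.
3. While the $i$-th call of step 2 is running, watch for $G^*(a)>(i+1)T/N$. If this is observed, cancel that call with all its subcalls, and skip the later ones. If $i+1<N$, call $\mathrm{Raise}(a0,(N-i-1)T/N)$. Then return.

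By (13) and induction, $\mathrm{Raise}(a,T)$ returns only if $G(a)>T$. Since $G(\epsilon)=M(\epsilon)\le1$, the call $\mathrm{Raise}(\epsilon,1)$ never returns. During it, each word $a'$ is called at most once, with a target that we denote by $T(a')$. There are finitely many words, so the chain of active calls eventually stops changing. Let $a$ be the word at its end. Then
$$|a|=B,\qquad G(a)\le T(a).$$

*Proof of (10).* Let $a'=a_{<j}$, $i=a_j\ge2$ and $T=T(a')$. The calls for the digits $1\le i'<i$ have returned, and the call for $i$ is never cancelled. Hence
$$G(a'i')>T/N\quad(1\le i'<i),\qquad G^*(a')\le(i+1)T/N.$$
Draw $x\sim\pi_{a'}$. Independently, draw $i'$ uniformly from $\{1,\dots,i-1\}$ and then $w\sim\nu_{i'}$. By (2),
$$\mathbf E\ln\frac{\nu_{i'}(w)/(i-1)}{\xi(wc_w(i')\,|\,x1)}\le\ln\frac{G^*(a')}{i-1}-\frac1{i-1}\sum_{i'=1}^{i-1}\ln G(a'i')\le\ln\frac{i+1}{i-1}\le\frac2{i-1}.$$
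Since $c_w$ is a prefix code, $\sum_{i'}\xi(wc_w(i')|x1)\le\xi(w|x1)$. The log-sum inequality over $i'$ now gives (10).

*Proof of (9).* Let $Z(a')$ be the number of zeros in $a'$. Give each called word the weight
$$W(a')=T(a')(1+1/N)^{Z(a')}.$$
The weights of its called children sum to at most $W(a')$. This is clear if $a'0$ is not called. Otherwise it follows from
$$\frac iN+\Big(1+\frac1N\Big)\frac{N-i-1}N\le1.$$
So the called words of length $B$ have total weight at most 1. Their weights are enumerable given $(N,\delta,B)$. For the final word $a$, (1) and the coding theorem give
$$T(a)\ge G(a)\ge2^{-K(\mu_a)-O(1)}\ge2^{-K(N,\delta,B)-O(1)}\,T(a)\,(1+1/N)^{Z(a)}.\tag{14}$$

Now fix $N$ and let $C\to\infty$. Then $K(N,\delta,B)/B\to0$, so (14) gives $Z(a)/B\to0$. Since $T(a)\le N^{-(B-Z(a))}$, (14) also gives
$$K(\mu_a)\ge(B-Z(a))\log_2N-O(1).$$
Let $\mathcal H$ be the entropy, in bits, of the digit frequencies of $a$. We can describe $a$ by its digit counts and its index among the words with those counts. Thus
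$$K(\mu_a)\le B\mathcal H+K(N,\delta,B)+O(N\ln B).$$
Hence $\liminf\mathcal H\ge\log_2N$, while the frequency of the digit 0 tends to zero. The uniform distribution is the only distribution on $N$ digits with entropy $\log_2N$. So the frequency of each nonzero digit tends to $1/N$, which is (9). $\square$
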